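# Learning Nondeterministic and Alternating Real-Time Automata with Small Hypotheses Takes $2^{k-o(k)}$ Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact learning of nondeterministic and alternating real-time automata (NRTAs and ARTAs) by learners that keep their hypotheses small. Any learner whose hypotheses have $2^{o(k)}$ bits, *in any representation*, needs $2^{k-o(k)}$ membership and equivalence queries in the worst case on NRTAs with $k$ locations and size polynomial in $k$. The same holds for ARTA hypotheses with $2^{o(k)}$ locations and arbitrarily large formulas. The bound uses no complexity assumption. It holds for residual targets and for a teacher that chooses adversarially among the shortest counterexamples, whose length is polynomial in the bound on the hypotheses. For ARTA hypotheses the exponent is exact: given unlimited computation, $O(2^k s)$ queries and $2k+2$ locations suffice for every $k$-location ARTA of size $s$. It follows that no learner whose locations are rows of an observation table has a query bound polynomial in the target size and logarithmic in the counterexample length.

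## 1 Introduction

In *active automata learning*, a learner identifies an unknown language with the help of a teacher [3]. A membership query reveals whether one word is in the language. An equivalence query submits a hypothesis, which the teacher either accepts or refutes by a counterexample. For deterministic automata, the $\mathrm L^*$ algorithm has two desirable properties: it asks polynomially many queries, and its hypotheses are never larger than the target. With the counterexample analysis of Rivest and Schapire [29], the number of queries depends only logarithmically on the length of the counterexamples.

Deterministic automata can be large, and much work has gone into learning smaller models. $\mathrm{NL}^*$ [12] learns residual nondeterministic automata, while $\mathrm{AL}^*$ [7] and $\mathrm{AL}^{**}$ [11] learn alternating ones. For real-time automata [17], whose transitions test the delay since the previous event, there are learners for the deterministic [1] and nondeterministic [2] cases. Kinoshita and Waga [24] recently treated the alternating case with their algorithm $\mathrm{AL}^*_{\mathrm{RTA}}$. They found that smaller automata cost more queries, and they proposed Rivest–Schapire counterexample handling as a possible remedy.

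The query bounds of these algorithms refer to a *deterministic* automaton for the target or its reversal. One would like both properties of $\mathrm L^*$ relative to the *small* automaton. Polynomial running time is impossible under cryptographic assumptions [8]. That result does not bound the number of queries, which is the scarce resource when each query is an experiment on a real-time system.

**Contributions.** We show that the two properties are incompatible, and we determine the exponent of the conflict. Suppose the target is an NRTA with $k$ locations and each hypothesis has $2^{o(k)}$ bits. Then $2^{k-o(k)}$ queries are necessary in the worst case, essentially one for each subset of locations. The hypotheses may be alternating automata, timed automata with many clocks, or arbitrary programs. When their size is polynomial in $k$, so is the length of the counterexamples.

The teacher in our proof answers according to a *decoy*. This is a language that a random small automaton imitates on each fixed word with overwhelming probability. We construct more decoys than there are small hypotheses, so some decoy can never be proposed, and the teacher can keep following it. The main difficulty is to make a nondeterministic automaton imitate so many decoys with error as low as $2^{-k+o(k)}$. We hash the input into a symmetric group and let the hash permute the active locations.

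Our results are as follows.

- We prove the $2^{k-o(k)}$ lower bound for hypotheses with $2^{o(k)}$ bits in any representation, and for ARTA hypotheses with $2^{o(k)}$ locations. The targets can be residual NRTAs with one letter and constants below $k$ (Theorem 9), or ARTAs with one letter and guards $[0,1)$ and $[1,\infty)$ (Theorem 6).
- We give a learner, with no bound on its running time, that matches this exponent using hypotheses with $2k+2$ locations (Theorem 11).
- We rule out any query bound $\mathrm{poly}(s)\cdot h^{o(1)}$ for table-based learners, where $s$ is the target size and $h$ is the length of the longest counterexample so far (Corollary 10).

Some restriction on the hypotheses is necessary. If they may grow linearly with $h$, a standard halving argument needs only polynomially many queries (Proposition 13). Theorem 6 shows that this linear growth cannot be avoided.

**Organization.** Section 2 recalls real-time automata, and Section 3 defines succinct learners and decoys. Sections 4 and 5 give the lower and upper bounds. Section 6 discusses related work, and Section 7 concludes. Complete proofs are in Appendix A.

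## 2 Preliminaries

Logarithms are in base 2, $[m]=\{1,\dots,m\}$, and $\varepsilon$ is the empty word. Permutations act on the right, so products are applied from left to right.

### 2.1 Timed words and real-time automata

A *timed word* over a finite alphabet $\Sigma$ is a finite sequence of pairs $(\sigma,d)\in\Sigma\times\mathbb R_{\ge0}$, where $d$ is a delay. A *timed language* is a set of timed words. A *guard* is an interval with endpoints in $\mathbb N\cup\{\infty\}$.

**Definition 1 (ARTAs [24]).** An *ARTA* consists of a finite set $L$ of locations, a set $F\subseteq L$ of accepting locations, an initial formula, and finitely many transitions $(\ell,\sigma,I,\varphi)$. All formulas are positive Boolean formulas over $L$. Distinct transitions with the same $\ell$ and $\sigma$ have disjoint guards $I$.

Each timed word $v$ determines a truth assignment $\nu_v$ to $L$. The assignment $\nu_\varepsilon$ is true exactly on $F$. If there is a transition $(\ell,\sigma,I,\varphi)$ with $d\in I$, then $\nu_{(\sigma,d)v}(\ell)$ is the value of $\varphi$ under $\nu_v$; otherwise it is false. The ARTA accepts $v$ if $\nu_v$ satisfies the initial formula.

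An *NRTA* has one initial location and transitions $(\ell,\sigma,I,\ell')$ whose guards may overlap. It accepts a word if some run ends in $F$. Splitting guards and taking disjunctions turns it into an ARTA with the same locations. An NRTA for $\mathfrak L$ is *residual* if the language accepted from each location is $\{v\mid uv\in\mathfrak L\}$ for some $u$.

The *size* of an automaton is the number of bits needed to write it down as an ARTA, with the alphabet listed and the constants in binary.

### 2.2 Columns of a timed language

The *column* of $v$ in $\mathfrak L$ is $\mathrm{col}_{\mathfrak L}(v)=\{u\mid uv\in\mathfrak L\}$. The *regions* for $K\in\mathbb N$ are the points $0,\dots,K$, the open unit intervals between them, and $(K,\infty)$. A language is *$K$-invariant* if moving delays within their regions preserves membership. The language of an ARTA with constants at most $K$ is $K$-invariant.

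The next lemma is the timed form of the classical connection between alternation and reversal [15, 27].

**Lemma 2 (columns).** *(a) The language of an ARTA with $k$ locations has at most $2^k$ distinct columns. (b) A $K$-invariant language with at most $2^j$ distinct columns, where $j\ge1$, is recognized by an ARTA with $2j$ locations.* ∎

## 3 Succinct learners

A learner finishes when one of its equivalence queries succeeds. It may use randomness, unlimited time and memory, and membership queries of any length. It may also know the family from which the target is drawn. We restrict only its hypotheses.

**Definition 3 (succinct learners).** A *format* is a partial map from binary strings to timed languages. Given a format, a language is *$S$-small* if it is denoted by a string of at most $S$ bits, or if it is recognized by an ARTA with at most $S$ locations. A learner is *$S$-succinct* if all its hypotheses are $S$-small.

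A format need not be computable. It may depend on $S$ and on the family of targets, but it is fixed before the target is chosen.

**Definition 4 (hard families).** A family of automata is *$(S,Q,h)$-hard* if the following holds for every format and every $S$-succinct learner. There are a target in the family and a teacher returning only shortest counterexamples such that, with probability at least $1/2$, the first $\lfloor Q\rfloor$ queries include no successful equivalence query and yield no counterexample longer than $h$.

Both lower bounds use the following criterion. The languages $\mathfrak D_w$ are the decoys.

**Lemma 5 (decoys).** *Let $N>S$ be integers and $\eta>0$. Suppose that for each $w\in\{0,1\}^N$ we have a timed language $\mathfrak D_w$ and a distribution $\mu_w$ on a finite family $\mathcal C$ of automata, with these properties.*

- *(D1) For each timed word $u$, an automaton drawn from $\mu_w$ disagrees with $\mathfrak D_w$ on $u$ with probability at most $\eta$. This probability is $0$ if $|u|<h$.*
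- *(D2) There are timed words $u_{x,y}$ and $v_z$, for $x,y,z\in\{0,1\}^N$, such that $|u_{x,y}v_z|=h$ and, for every $w$,*
$$u_{x,y}v_z\notin\mathfrak D_w\iff x=w\text{ and }y=z.$$

*Then $\mathcal C$ is $(S,1/(2\eta),h)$-hard.* ∎

The test $x=w$ defeats hypotheses with few bits, and the test $y=z$ defeats hypotheses with few locations.

## 4 Lower bounds for ARTAs and NRTAs

From now on, the hard targets have one letter. Their delays encode symbols from a set $\Gamma=\{0,\dots,K\}$: the delay $d$ stands for $\min(\lfloor d\rfloor,K)$. We describe automata and decoys over $\Gamma$. A transition on the symbol $i$ has guard $[i,i+1)$, or $[K,\infty)$ if $i=K$.

### 4.1 Alternating targets

An ARTA can simulate a register machine that reads its input from right to left. It can therefore test $x=w$ and $y=z$ by a polynomial fingerprint in the style of Karp and Rabin [23]. Its description contains the fingerprint of $w$, which is much shorter than $w$.

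**Theorem 6 (alternating targets).** *Let $0<\delta<1$. For all sufficiently large $k$ and all integers $1\le S\le2^{\delta k/4}$, the one-letter ARTAs with at most $k$ locations, size at most $k^4$, and guards $[0,1)$ and $[1,\infty)$ form an $(S,\,2^{(1-\delta)k},\,3S+3)$-hard family.* ∎

### 4.2 Hashing into a symmetric group

An NRTA cannot do such arithmetic on its set of active locations, since its runs do not interact. It can, however, permute that set. With half of $m$ locations active, the set holds almost $m$ bits. We thus need a hash function that is a product of permutations, one for each input bit.

**Lemma 7 (permutation hashing).** *Fix an even $m\ge2$, and let $C=\binom m{m/2}$. For each $n\ge1$ there are a set $\Omega_n$ of seeds, which is an initial segment of $\mathbb N$ of size $2^{O(n)}$, and a function*
$$g_n:\Omega_n\times\{0,\dots,2^n-1\}\times\{0,1\}\to\mathrm{Sym}(m),$$
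*uniformly computable in space $O(n)$, with the following property. For $x\in\{0,1\}^{2^n}$, let*
$$\pi_r(x)=g_n(r,0,x_0)\,g_n(r,1,x_1)\cdots g_n(r,2^n-1,x_{2^n-1}).$$
*If $r\in\Omega_n$ and an $m/2$-element set $T\subseteq[m]$ are uniform and independent, then for all $x\ne y$,*
$$\Pr[\,T\pi_r(x)=T\pi_r(y)\,]\le 2/C .$$ ∎

An automaton with few locations cannot compute $g_n$. We therefore require the *input word* to list the permutations for every seed. Each part of the automaton applies only those addressed to its own secret seed. The list is produced by a machine whose computation the automaton can check.

We use Turing machines with one bounded binary tape and fixed initial contents. A *step* records the state, the scanned cell, the bit read, the next state, the next cell, the bit written, and an optional *signal*. The signals are $\mathsf{lift}(a,b)$, $\mathsf{test}(a,b)$ and $\mathsf{drop}(a,b)$ for distinct $a,b\in[m]$. Certain cells, the *seed cells*, hold a seed in binary.

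A *call* $(r,a,b)$ is the following sequence of signals, emitted while the seed cells hold $r$: first $\mathsf{lift}(a,b)$, then one $\mathsf{test}(a,b)$ while scanning each seed cell, and finally $\mathsf{drop}(a,b)$. We say that this call sends the transposition $(a\ b)$ to $r$.

**Lemma 8 (driver).** *Fix $m$, let $n\ge1$, and let $N=2^{n-1}$. There is a nondeterministic machine with $O(1)$ states and $O(n)$ cells with the following properties.*

1. *Its maximal computations end in the halting state. They are exactly the step sequences $\rho_0(\beta_0)\cdots\rho_{3N-1}(\beta_{3N-1})$ with $\beta_i\in\{0,1\}$, where $\rho_i(0)$ and $\rho_i(1)$ are distinct and equally long.*
2. *The signals in $\rho_i(\beta)$ form a sequence of calls. For each $r\in\Omega_n$, the product of the transpositions sent to $r$ is $g_n(r,i,\beta)$ if $i<2N$, and $g_n(r,4N-1-i,\beta)^{-1}$ otherwise.* ∎

### 4.3 NRTA construction from the driver

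Let $\Gamma$ have $k$ symbols, among them the $O(n)$ steps of the driver and one further symbol $\#$. For $x,y\in\{0,1\}^N$, write $\pi_r(xy)=\pi^{(1)}_r(x)\,\pi^{(2)}_r(y)$, splitting the product into its two halves.

Fix $w\in\{0,1\}^N$ and an integer $t$. Independently and uniformly, choose seeds $r_1,\dots,r_t$, sets $T_1,\dots,T_t\subseteq[m]$ of size $m/2$, and a password $\kappa\in\Gamma^\lambda$, where $\lambda=\lceil k/\log k\rceil$. The NRTA has an accepting *sink* that loops on every symbol, and the following parts.

**Control locations.** For each non-halting state $q$ and each cell $i$ there is an accepting location $(q,i)$. There is also a non-accepting location $\mathit{halt}$.

- On a step with state $q$ and scanned cell $i$, the location $(q,i)$ moves to the next state and cell, or to $\mathit{halt}$ if the step halts.
- On any other symbol, $(q,i)$ moves to the sink.
- On any symbol other than $\#$, $\mathit{halt}$ moves to the sink.

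**Cell locations.** For each cell $i$ and bit $\beta$ there is a non-accepting location $\langle i,\beta\rangle$. It loops on steps that scan other cells. On a step that reads $\beta$ at cell $i$ and writes $\beta'$, it moves to $\langle i,\beta'\rangle$. On a step that reads $1-\beta$ at cell $i$, it moves to the sink.

**Hash units.** For $j\in[t]$, unit $j$ has its own locations $1,\dots,m$ and two buffers $\mathit{buf}_1,\mathit{buf}_2$. Its accepting locations are $[m]\setminus T_j\pi^{(1)}_{r_j}(w)$. Every location of the unit loops on every step, with three exceptions:

| Signal of the step | Moves |
|---|---|
| $\mathsf{lift}(a,b)$ | $a\to\mathit{buf}_1$ and $b\to\mathit{buf}_2$ |
| $\mathsf{test}(a,b)$, if the bit read differs from the corresponding bit of $r_j$ | $\mathit{buf}_1\to a$ and $\mathit{buf}_2\to b$ |
| $\mathsf{drop}(a,b)$ | $\mathit{buf}_1\to b$ and $\mathit{buf}_2\to a$ |

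Cell locations and hash units have no transitions on symbols that are not steps.

**Password locations.** These non-accepting locations $p_0,\dots,p_\lambda$ serve only to make the NRTA residual. On $\#$, $\mathit{halt}$ moves to $p_0$. On $\kappa_i$, the location $p_{i-1}$ moves to $p_i$. Number all locations of the NRTA from $0$; there will be at most $k$. On the symbol $j$, the location $p_\lambda$ moves to location number $j$, if there is one.

**Initial location.** It is accepting. On every symbol, it branches to the control and cell locations of the initial configuration, and to the locations $T_j$ of each unit $j$.

### 4.4 Worked example of a hash unit

Take $m=4$ and, for illustration, two seed cells. Consider a unit with seed $10$ and active set $\{1,2\}$. The table shows its active set after each signal of two alternative calls.

| Call | $\mathsf{lift}$ | first $\mathsf{test}$ | second $\mathsf{test}$ | $\mathsf{drop}$ |
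|---|---|---|---|---|
| $(10,2,3)$ | $\{1,\mathit{buf}_1\}$ | $\{1,\mathit{buf}_1\}$ | $\{1,\mathit{buf}_1\}$ | $\{1,3\}$ |
| $(11,2,3)$ | $\{1,\mathit{buf}_1\}$ | $\{1,\mathit{buf}_1\}$ | $\{1,2\}$ | $\{1,2\}$ |

The first call applies $(2\ 3)$. The second is cancelled at the first mismatch. Recognizing the seed costs only two extra locations, however long the seed is.

### 4.5 Query complexity of learning NRTAs

**Theorem 9 (nondeterministic targets).** *For each $0<\delta<1$ there are $\gamma,c>0$ with the following property. For all sufficiently large $k$ and all integers $2\le S\le2^{\gamma k}$, the residual one-letter NRTAs with at most $k$ locations, constants below $k$, and size at most $k^3$ form an $(S,\,2^{(1-\delta)k},\,S^c)$-hard family.*

*Proof (sketch; see Appendix A.6).* The control and cell locations accept all incomplete or faulty computations, whatever the secrets are. On a complete computation whose bits encode $x,y,z$, each unit compares the hashes of $xy$ and $wz$. If these strings differ, all $t$ units overlook the difference with probability at most $(2/C)^t$. The other parts take $O(\log S)+o(k)$ locations, so we can afford $t\approx k/(m+2)$. For large $m$, Lemma 5 gives the claim. ∎

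The proofs of Theorems 6 and 9 apply equally to untimed automata, over 2 and $k$ letters respectively.

Call a learner *table-based* if, for some constant integer $a\ge1$, its hypothesis after $q$ queries on a target with at most $k$ locations is an ARTA with at most $(q+k)^a$ locations. This covers $\mathrm{AL}^*_{\mathrm{RTA}}$ with any counterexample handling, because each of its locations is the row of a queried prefix.

**Corollary 10 (counterexample handling).** *For each table-based learner there are $\gamma',c'>0$ with the following property. Let $k$ be sufficiently large, and let $k\le Q\le2^{\gamma'k}$ be an integer. For some residual NRTA with at most $k$ locations and size at most $k^3$, and some teacher, with probability at least $1/2$ the learner is unfinished after $Q$ queries and has seen no counterexample longer than $Q^{c'}$. In particular, its number of queries is not bounded by $\mathrm{poly}(s)\cdot h^{o(1)}$, where $s$ is the target size and $h$ is the length of the longest counterexample so far.* ∎

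## 5 Upper bounds

Algorithm 1 maintains the set of languages consistent with all answers. If no word splits this set noticeably, its majority language has few columns, and hence a small ARTA.

**Algorithm 1** (learning an ARTA with at most $k$ locations and size at most $s$).

1. Let $V$ be the set of languages of all such ARTAs, and let $\eta=2^{-k-2}$.
2. Let $\mathfrak M$ be the set of timed words that belong to more than half of the languages in $V$.
3. If at least $\eta|V|$ languages in $V$ disagree with $\mathfrak M$ on some timed word, ask a membership query on that word.
4. Otherwise, ask an equivalence query on an ARTA for $\mathfrak M$ with $2k+2$ locations, and stop if it succeeds.
5. Remove from $V$ the languages that contradict the answer, and go to line 2.

The algorithm is effective, since all languages involved are regular over a common finite alphabet of letters and regions. We claim no useful bound on its running time.

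**Theorem 11 (upper bound).** *Given $k$ and $s$, Algorithm 1 learns every ARTA with at most $k$ locations and size at most $s$. It asks at most $2^{k+2}(s+1)$ queries, and its hypotheses have $2k+2$ locations.* ∎

**Corollary 12 (exact exponent).** *Let $2k+2\le S(k)\le2^{o(k)}$ and $k^3\le s(k)\le2^{o(k)}$. Consider one-letter targets with at most $k$ locations and size at most $s(k)$, and deterministic learners whose hypotheses are ARTAs with at most $S(k)$ locations. The optimal worst-case number of queries is $2^{(1+o(1))k}$, whether the targets are ARTAs, NRTAs, or residual NRTAs.* ∎

Finally, we record what happens when hypotheses may grow with the counterexamples. The proof is the sampling argument of Bshouty et al. [14].

**Proposition 13 (large hypotheses).** *Given $s$, every ARTA of size at most $s$ can be learned with $O(s+\log h)$ equivalence queries, where $h\ge1$ bounds the counterexample lengths. The hypotheses are ARTAs with $O(s^2h)$ locations and size polynomial in $s$ and $h$.* ∎

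In the range of Theorem 6, therefore, hypotheses with $h/3-1$ locations force exponentially many queries, whereas $O(s^2h)$ locations allow polynomially many.

## 6 Related work

**Learning succinct automata.** The bounds for $\mathrm{NL}^*$, $\mathrm{AL}^*$, $\mathrm{AL}^{**}$ and their real-time versions [12, 7, 11, 2, 24] can be exponential in the size of the smallest nondeterministic or alternating automaton. Corollary 10 shows that this is inherent in table-based learning. It does not exclude a Rivest–Schapire bound in terms of the deterministic size. Weighted automata over a field behave differently: they can be learned with few queries and small hypotheses [10].

**Lower bounds for automata learning.** The closest earlier results are those of Angluin [5] and of Angluin and Kharitonov [8]. The first shows unconditionally that nondeterministic automata need superpolynomially many equivalence queries, but it allows no membership queries and fixes the form of the hypotheses. The second allows membership queries and general hypotheses, but it bounds running time and needs cryptographic assumptions. Attias et al. [9] prove computational hardness for regular expressions. Our bounds allow membership queries and any representation, need no assumption, and instead limit the size of the hypotheses.

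**Certificates and halving.** Following a language that is locally consistent with the targets but unavailable as a hypothesis is the standard adversary behind certificates and the consistency dimension [19, 20, 16]. Lemma 5 combines it with a count of the decoys, which removes the dependence on the hypothesis class. Algorithm 1 follows the halving scheme of [4, 28, 20]; what we add is the bound on the columns of the majority. Our teacher breaks ties between shortest counterexamples adversarially. Less adversarial teachers, for which proper learning can be much easier, are studied in [6, 13].

**Hashing and computation checking.** Checking a space-bounded computation with one small automaton per cell is due to Kozen [26]. The recursion in Lemma 7 is that of Impagliazzo, Nisan and Wigderson [22], which Koucký, Nimbhorkar and Pudlák [25] analyzed for general group products. We need only a collision bound. Inserting a random group element at each level gives a short direct proof of it.

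## 7 Conclusions and future directions

For targets with $k$ locations and polynomial size, learning with hypotheses of $2^{o(k)}$ bits takes $2^{k-o(k)}$ queries in the worst case, whatever the representation. The same bound holds for ARTA hypotheses with $2^{o(k)}$ locations, and it is tight once $2k+2$ locations are allowed. Residual nondeterministic targets already incur this full cost, and alternation does not raise the exponent.

Three questions remain open. Can a learner reach $2^{(1+o(1))k}$ queries with few locations in time $2^{O(k)}\mathrm{poly}(s,h)$? Do $2^{O(k)}\mathrm{poly}(s)$ queries suffice with hypotheses of $\mathrm{poly}(s)$ bits? Does the exponent in Theorem 9 persist for NRTAs with a bounded number of guards?

## A Omitted proofs

### A.1 Proof of Lemma 2

(a) By induction on $u$, the assignment $\nu_{uv}$ is determined by $u$ and $\nu_v$. Hence $\nu_v$ determines the column of $v$, and there are $2^k$ assignments.

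(b) We have $\mathrm{col}((\sigma,d)v)=\{u\mid u(\sigma,d)\in\mathrm{col}(v)\}$. By $K$-invariance, this *successor* column depends only on $\mathrm{col}(v)$, $\sigma$, and the region of $d$.

Give the columns distinct codes $c\in\{0,1\}^j$. Take the locations $[j]\times\{0,1\}$, and let $\varphi_c=\bigwedge_i(i,c_i)$. For a letter and a region, the formula of $(i,\beta)$ is the disjunction of $\varphi_c$ over all columns whose successor has $i$-th code bit $\beta$. The location $(i,\beta)$ is accepting if $\mathrm{col}(\varepsilon)$ has $i$-th code bit $\beta$.

By induction, $\nu_v(i,\beta)$ is true exactly when $\mathrm{col}(v)$ has $i$-th code bit $\beta$. The initial formula is the disjunction of $\varphi_c$ over the columns that contain $\varepsilon$. ∎

### A.2 Proof of Lemma 5

**Choice of the decoy.** Fix a format and an $S$-succinct learner. By (D2), the $2^N$ decoys have pairwise distinct restrictions to words of length $h$. There are only $2^{S+1}-1<2^N$ strings of at most $S$ bits. So we can fix $w$ such that no language denoted by such a string agrees with $\mathfrak D_w$ on all words of length $h$.

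Suppose a language does agree with $\mathfrak D_w$ on these words. Then $u_{w,y}$ lies in its column of $v_z$ exactly when $y\ne z$, so it has at least $2^N$ columns. By Lemma 2(a), no ARTA with at most $S$ locations recognizes it.

Thus every $S$-small language $\mathfrak H$ disagrees with $\mathfrak D_w$ on a word of length at most $h$. Fix a shortest such word $e(\mathfrak H)$.

**The teacher.** Let $\mathfrak L$ be the language of an automaton in the support of $\mu_w$. On a hypothesis $\mathfrak H$, the teacher for $\mathfrak L$ returns $e(\mathfrak H)$ if this word is a counterexample. Otherwise it returns a fixed shortest counterexample, or accepts if there is none.

In the first case, $e(\mathfrak H)$ is also a shortest counterexample. Indeed, on every shorter word $\mathfrak H$ agrees with $\mathfrak D_w$, and $\mathfrak D_w$ agrees with $\mathfrak L$ by (D1).

**The interaction.** Fix the learner's random bits. Run it for $Q=\lfloor1/(2\eta)\rfloor$ queries in an *ideal* interaction, where membership queries are answered by $\mathfrak D_w$ and each hypothesis $\mathfrak H$ receives $e(\mathfrak H)$. At most $Q$ timed words are queried or returned, and they do not depend on $\mathfrak L$.

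By (D1) and a union bound, a target drawn from $\mu_w$ agrees with $\mathfrak D_w$ on all these words with probability at least $1-Q\eta\ge1/2$. In that event, by induction on the queries, the real interaction coincides with the ideal one. No equivalence query then succeeds, and all counterexamples have length at most $h$.

This holds for every choice of random bits. By averaging, some fixed target has the property with probability at least $1/2$ over the random bits. ∎

### A.3 Proof of Theorem 6

Let $N=S+1$, $h=3N$, and $j=\lfloor(1-\delta/2)k\rfloor$. Write $z^R$ for the reversal of $z$. The decoy $\mathfrak D_w$ contains all binary words except the words $w\,y\,y^R$ with $y\in\{0,1\}^N$. Then (D2) holds with $u_{x,y}=xy$ and $v_z=z^R$.

**A register machine.** Choose a nonzero $\alpha\in\mathbb F_{2^j}$ uniformly, and let $P_x=\sum_{i<N}x_i\alpha^i$. The machine reads its input from right to left. It has a length counter that stops at $3N+1$, and an accumulator $A\in\mathbb F_{2^j}$ that is initially $0$.

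On each of the first $N$ bits $\beta$ that it reads, it sets $A\gets\alpha^{-1}(A+\beta)$. On each later bit, it sets $A\gets\alpha A+\beta$. It rejects exactly when the length is $3N$ and $A=P_w$ at the end.

On the input $x\,y\,z^R$, the accumulator equals $\alpha^{-N}P_z$ after $N$ bits and $P_y+P_z$ after $2N$ bits. Its final value is $\alpha^N(P_y+P_z)+P_x$. The machine therefore rejects exactly when
$$\alpha^N(P_y+P_z)+P_x+P_w=0.$$
If $x=w$ and $y=z$, this always holds. Otherwise the left side is a nonzero polynomial in $\alpha$ of degree less than $2N$. It vanishes with probability at most $(2N-1)/(2^j-1)\le2N/2^j$. Words of other lengths are always accepted. Hence (D1) holds with
$$\eta=2N/2^j\le8\cdot2^{-(1-3\delta/4)k}.$$

The machine has $J=j+\lceil\log(3N+2)\rceil\le(1-\delta/4)k+4$ Boolean registers. Each accumulator update is an affine map over $\mathbb F_2$ selected by the counter. Parities have formulas of quadratic size, so each register update and the final test have Boolean formulas of size $O(k^2)$.

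**Conversion to an ARTA.** Fix an even $m$ such that $b=\lfloor\log\binom m{m/2}\rfloor$ satisfies $m/b\le1+\delta/4$. Group the registers into blocks of at most $b$ bits. Give each block $m$ locations, and encode its values by distinct sets of $m/2$ of these locations.

We maintain the following invariant: in each block, the locations true under $\nu_v$ form the code of the block's value after reading $v$. The accepting locations are chosen so that this holds for $v=\varepsilon$.

Distinct codes are incomparable under inclusion. Under the invariant, a block thus has a given value exactly when all locations in that value's code are true. So each register, and also its negation, is a positive formula of constant size over the locations.

The next value of a location is a Boolean function of at most $b$ register updates. Write it as a formula, push the negations to the registers, and substitute these positive formulas. This gives transitions that preserve the invariant. The final test gives the initial formula in the same way.

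For large $k$, the ARTA has $m\lceil J/b\rceil\le(1-\delta^2/16)k+O(1)\le k$ locations and size $O(k^3\log k)\le k^4$. Also $2^{(1-\delta)k}\le1/(2\eta)$ for large $k$, so Lemma 5 applies. ∎

### A.4 Proof of Lemma 7

We use the Margulis–Gabber–Galil expanders ([18]; [21, Construction 8.1 and Theorem 8.2]). For every $M\ge1$, there is an undirected 8-regular multigraph on $\mathbb Z_M^2$ whose neighbors are given by eight fixed affine maps. On functions of mean zero, its normalized adjacency operator has norm at most $5\sqrt2/8<1$.

Let $G=\mathrm{Sym}(m)$ and $\theta=1/C\le1/2$. A fixed even power of these graphs has constant degree $D^2$ and norm at most $\theta/2$ on functions of mean zero. Let $r'$ be a uniform vertex of this power and $r''$ a uniform neighbor of $r'$. Splitting off the means shows that all complex functions $f_1,f_2$ bounded by $1$ in modulus satisfy
$$\bigl|\mathbb E\,f_1(r')f_2(r'')\bigr|\le|\mathbb Ef_1|\,|\mathbb Ef_2|+\theta/2.\tag{1}$$

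**Construction.** For $n\ge0$, let $M_n=|G|\,(D|G|)^n$ and $\Omega_n=\{0,\dots,M_n^2-1\}$, which we identify with $\mathbb Z_{M_n}^2$.

A uniform $r\in\Omega_0$ determines a uniform $\zeta\in G$ through its residue modulo $|G|$. Set $g_0(r,0,0)=1$ and $g_0(r,0,1)=\zeta$.

For $n\ge1$, we have $|\Omega_n|=|\Omega_{n-1}|\,D^2|G|^2$. Division with remainder splits a uniform $r\in\Omega_n$ into four independent uniform parts: a seed $r'\in\Omega_{n-1}$, an edge label, an element $\zeta\in G$, and an unused part. Let $r''$ be the neighbor of $r'$ along that edge, and define
$$g_n(r,i,\beta)=\begin{cases}g_{n-1}(r',i,\beta)&\text{if }i<2^{n-1},\\ \zeta\,g_{n-1}(r'',0,\beta)&\text{if }i=2^{n-1},\\ g_{n-1}(r'',i-2^{n-1},\beta)&\text{if }i>2^{n-1}.\end{cases}$$
For a string with halves $x'$ and $x''$, this gives $\pi_r(x'x'')=\pi_{r'}(x')\,\zeta\,\pi_{r''}(x'')$.

To evaluate $g_n$, descend through the levels, keeping the current seed, the current index, and a left factor in $G$. This takes only arithmetic on $O(n)$-bit numbers, and hence space $O(n)$.

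**Characters.** Let $\chi$ be a nontrivial irreducible character of $G$, and let $\psi=\chi/\chi(1)$. Then $\psi$ is invariant under conjugation and $|\psi|\le1$. By Schur's lemma, averaging the representing matrix of $\zeta B\zeta^{-1}$ over $\zeta$ gives $\psi(B)$ times the identity. Therefore
$$\mathbb E_\zeta\,\psi(A\zeta B\zeta^{-1})=\psi(A)\psi(B)\qquad(A,B\in G).\tag{2}$$

We show by induction on $n$ that, for all $x\ne y$ in $\{0,1\}^{2^n}$,
$$\bigl|\mathbb E_r\,\psi(\pi_r(x)\pi_r(y)^{-1})\bigr|\le\theta.\tag{3}$$
For $n=0$, the argument of $\psi$ is uniform in $G$, so the mean is $0$.

For $n\ge1$, split $x=x'x''$ and $y=y'y''$. Then $\pi_r(x)\pi_r(y)^{-1}$ is conjugate to $A\zeta B\zeta^{-1}$, where
$$A=\pi_{r'}(y')^{-1}\pi_{r'}(x'),\qquad B=\pi_{r''}(x'')\pi_{r''}(y'')^{-1}.$$
By (2), the mean in (3) equals $\mathbb E\,f_1(r')f_2(r'')$, where
$$f_1(r')=\psi(\pi_{r'}(x')\pi_{r'}(y')^{-1}),\qquad f_2(r'')=\psi(\pi_{r''}(x'')\pi_{r''}(y'')^{-1}).$$
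If $x'=y'$, then $f_1=1$. Since $r''$ is uniform, the induction hypothesis for $f_2$ gives (3). The case $x''=y''$ is symmetric. If both halves differ, (1) and the induction hypothesis give the bound $\theta^2+\theta/2\le\theta$.

**Collisions.** Let $\mathrm{fix}(g)$ count the $m/2$-element sets fixed by $g$. This is the character of a transitive action on $C$ points. It is therefore the sum of the trivial character and nontrivial irreducible characters of total degree $C-1$. By (3),
$$\Pr[T\pi_r(x)=T\pi_r(y)]=\frac{\mathbb E_r\,\mathrm{fix}(\pi_r(x)\pi_r(y)^{-1})}{C}\le\frac{1+\theta(C-1)}C\le\frac2C.$$ ∎

### A.5 Proof of Lemma 8

The initial tape contains $n$ in unary and $|\Omega_n|$ in binary. The machine runs rounds $i=0,\dots,3N-1$ and then halts. At the start of a round, it guesses a bit $\beta$ and keeps it in its state. This is its only nondeterministic choice.

For each $\beta'\in\{0,1\}$ and each $r\in\Omega_n$, it then computes the permutation prescribed for $(r,i,\beta')$. It factors this permutation into transpositions by a fixed table. For each transposition, it sweeps over the seed cells, which hold $r$. It emits the signals of the call if $\beta'=\beta$ and stays silent otherwise. At the end of the round it forgets $\beta$.

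The guess affects only the stored bit and the signals. The two versions of a round are therefore distinct, have equal length, and end in the same configuration. The counters and the evaluation of $g_n$ take $O(n)$ cells by Lemma 7. Encoding a fixed tape alphabet in binary costs a constant factor. ∎

### A.6 Proof of Theorem 9

**Parameters.** Since $C\ge2^m/(m+1)$, we can fix an even $m$ with
$$\log(C/2)\ge(1-\delta/4)(m+2).$$
Let $N=2^{n-1}$ be the least power of two above $S$, so that $n\le\log S+2$. By Lemma 8, there is a constant $c_1\ge1$, depending only on $m$, such that $c_1n$ bounds both the number of steps plus one and the number of control and cell locations plus three. Set
$$\gamma=\frac{\delta}{8c_1},\qquad t=\Bigl\lfloor\frac{(1-\delta/4)k}{m+2}\Bigr\rfloor .$$

Let $\mu_w$ be the distribution of the NRTA in Section 4.3. For large $k$, its number of locations is at most
$$c_1n+\lambda+t(m+2)\le\delta k/8+2c_1+\lambda+(1-\delta/4)k\le k,$$
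and the steps and $\#$ fit into $\Gamma$. It has $O(k^2)$ transitions, so its size is $O(k^2\log k)\le k^3$.

Call a word *valid* if it is an arbitrary symbol followed by a complete computation of the driver. All valid words have the same length $h$. A computation never repeats a configuration, since otherwise there would be an infinite one. Hence $h\le2^{O(n)}\le S^c$ for a constant $c$.

We write the bits $\beta_0\cdots\beta_{3N-1}$ of a valid word as $x\,y\,z^R$, with $x,y,z\in\{0,1\}^N$.

**The decoys.** Each word over $\Gamma$ falls into exactly one of the following four cases. In each case we define $\mathfrak D_w$ and compare it with the NRTA.

*Case 1: no prefix of the word is valid.* The decoy accepts, and so does the NRTA. The empty word is accepted by the initial location. For a nonempty word, drop the first symbol and take the longest prefix of the rest that is a computation. This computation has not halted, and the active control and cell locations describe its last configuration.

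If no symbol follows, the active control location accepts. Otherwise, the next symbol either is not a step from the current state and cell, or reads the wrong bit. The control location or the scanned cell's location then moves to the sink.

*Case 2: the word is valid.* The decoy rejects exactly when $x=w$ and $y=z$. In the NRTA, the active locations are $\mathit{halt}$, cell locations, and locations of hash units. Only the hash units can accept.

Consider a call $(r,a,b)$ in unit $j$. If $r=r_j$, the runs at $a$ and $b$ wait in the buffers and are exchanged by $\mathsf{drop}$. If $r\ne r_j$, they return at the first mismatch and are unaffected by the rest of the call. In both cases the buffers are empty afterwards. By Lemma 8, the final active set of unit $j$ is thus
$$T_j\,\pi^{(1)}_{r_j}(x)\,\pi^{(2)}_{r_j}(y)\,\pi^{(2)}_{r_j}(z)^{-1}.$$
This set has $m/2$ elements. It avoids the accepting locations exactly when it equals $T_j\pi^{(1)}_{r_j}(w)$, that is, when
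$$T_j\pi_{r_j}(xy)=T_j\pi_{r_j}(wz).$$
If $xy=wz$, the NRTA therefore rejects. Otherwise it rejects with probability at most $(2/C)^t$, by Lemma 7 and the independence of the units.

*Case 3: a valid prefix is followed by a symbol other than $\#$.* The decoy accepts. So does the NRTA, because $\mathit{halt}$ moves to the sink.

*Case 4: the word is $u\#v$ with $u$ valid.* The decoy rejects. After $u\#$, the only active location is $p_0$. The NRTA thus rejects unless $v$ begins with $\kappa$, which has probability at most $k^{-\lambda}\le2^{-k}$.

**Residuality.** For valid $u$, the word $u\#\kappa j$ activates only location number $j$. The language accepted from that location is therefore a residual of the target.

**Conclusion.** Words shorter than $h$ fall under Case 1. Hence (D1) holds with $\eta=\max\{(2/C)^t,2^{-k}\}$.

For (D2), let $u_{x,y}$ be the symbol $0$ followed by the first $2N$ rounds with bits $xy$. Let $v_z$ be the last $N$ rounds with bits $z^R$. Finally,
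$$t\log(C/2)\ge(1-\delta/4)^2k-m\ge(1-\delta/2)k-m,$$
so $2^{(1-\delta)k}\le1/(2\eta)$ for large $k$. Lemma 5 completes the proof. ∎

### A.7 Proof of Corollary 10

Take $\gamma$ and $c$ from Theorem 9 for $\delta=1/2$; we may assume $\gamma\le1/2$. Set $\gamma'=\gamma/(2a)$, $c'=2ac$, and $S=Q^{2a}\le2^{\gamma k}$.

During the first $Q$ queries, every hypothesis has at most $(2Q)^a\le S$ locations. The learner stopped after $Q$ queries is therefore $S$-succinct. Since $Q\le2^{k/2}$ and $S^c=Q^{c'}$, Theorem 9 gives the first claim.

Now suppose the number of queries were bounded by $O(s^e)\cdot h^{o(1)}$ for an integer $e\ge 0$. Take $Q=k^{3e+1}$. With $s\le k^3$ and $h\le Q^{c'}$, the bound is at most $k^{3e+o(1)}$, which is less than $Q$ for large $k$. This contradicts the first claim. ∎

### A.8 Proofs of Theorem 11 and Corollary 12

We first show that the ARTA in line 4 exists. Let $B=2^k$, so that $\eta=1/(4B)$. At line 4, each timed word is classified differently from $\mathfrak M$ by less than an $\eta$ fraction of $V$.

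Suppose that $v_1,\dots,v_{2B}$ have distinct columns in $\mathfrak M$. For $i<j$, choose $u_{ij}$ such that exactly one of $u_{ij}v_i$ and $u_{ij}v_j$ is in $\mathfrak M$. Say that $\mathfrak L\in V$ *merges* $i$ and $j$ if $\mathrm{col}_{\mathfrak L}(v_i)=\mathrm{col}_{\mathfrak L}(v_j)$.

A language that merges $i$ and $j$ disagrees with $\mathfrak M$ on $u_{ij}v_i$ or on $u_{ij}v_j$. So the average number of merged pairs over $V$ is less than
$$2\eta\binom{2B}2<4B^2\eta=B.$$
On the other hand, by Lemma 2(a), each $\mathfrak L\in V$ divides the $2B$ indices into at most $B$ classes. A class of size $p$ contains at least $p-1$ pairs, so $\mathfrak L$ merges at least $B$ pairs. This is a contradiction.

Hence $\mathfrak M$ has fewer than $2^{k+1}$ columns. It is $2^s$-invariant, as is every language in $V$. Lemma 2(b) gives an ARTA with $2k+2$ locations.

Every query except the last removes at least an $\eta$ fraction of $V$. In line 3, this holds for either answer. In line 4, a counterexample leaves less than an $\eta$ fraction. Initially $|V|<2^{s+1}$, and the target is never removed. After $q$ such queries we therefore have $1<2^{s+1}e^{-\eta q}$. The total number of queries is at most $(s+1)\ln2/\eta+1\le2^{k+2}(s+1)$. This proves Theorem 11.

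For Corollary 12, Theorem 11 gives the upper bound $2^{k+o(k)}$ for all three classes of targets. For each fixed $\delta$, we have $S(k)\le2^{\gamma k}$ when $k$ is large. Theorem 9 then gives the lower bound $2^{(1-\delta)k}$ for the smallest of the three classes. ∎

### A.9 Proof of Proposition 13

Maintain the set $V$ of languages of ARTAs of size at most $s$ that are consistent with all answers. Also maintain a length bound $b$, initially $1$. Up to regions for $K=2^s$, there are $2^{O(sb)}$ timed words of length at most $b$.

Draw an odd number $R$ of members of $V$ independently and uniformly. If at least $3/4$ of $V$ agree on a word, Hoeffding's inequality shows that the majority of the sample disagrees with them with probability at most $e^{-R/8}$. By a union bound, for some $R=O(sb)$ there is a sample whose majority is right in this sense on every such word of length at most $b$.

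Submit the majority of this sample. It is recognized by the disjoint union of the $R$ automata, with the majority of their initial formulas as its initial formula. This ARTA has $O(s^2b)$ locations. Its size is polynomial, since majority has monotone formulas of polynomial size [30].

If the counterexample has length at most $b$, fewer than $3/4$ of $V$ agree with the target on it. This can happen only $O(s)$ times. If it is longer, double $b$. This happens at most $\log h+1$ times and keeps $b\le2h$. ∎
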